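# EXACT RANK OF THE DISCRETE CONVOLUTION STATISTIC FOR ARBITRARY FINITE SUPPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convolution statistic of Prevedello and Duffy tests hypotheses about sums of independent discrete variables that are observed in separate samples. Its degrees of freedom equal the rank of a limiting covariance matrix. That rank was determined when every summand is supported on an interval of integers, a condition that typically fails for linear models with unequal coefficients. Here the rank is determined for all finite supports. It exceeds the known lower bound by the rank of an explicit matrix of truncated generating functions, and this correction cannot be computed from the supports and common roots alone. For linear models with arbitrary real coefficients the rank is given a combinatorial form, and the coefficients for which the goodness-of-fit rank is always maximal are characterized. For bivariate summands, the rank is expressed through the lattice points of a Newton polygon and a count of common zeros. A companion formula holds in every dimension under a condition on the shared factors.

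## 1. INTRODUCTION

We consider the null hypothesis

$$\mathbf H_0:\ a_0+\sum_{i=1}^k a_iA_i\ \sim\ b_0+\sum_{i=1}^h b_iB_i, \tag{1}$$

where the variables are independent, take finitely many values, and are each observed in a sample of their own. We also consider the goodness-of-fit problem, in which the right side is a prescribed law.

Prevedello and Duffy (2020), henceforth PD, estimate the law of each side by convolving empirical laws. They obtain a $\chi^2$ test by the generalized Wald method (Moore, 1977; Hadi and Wells, 1990), which requires the rank of the limiting covariance matrix. Their main result, PD Theorem 1, gives this rank in terms of the common roots of the generating functions, provided that every summand is supported on consecutive integers. For other supports they give a lower bound, PD Corollary 2, and leave the complete description open.

The restriction matters for (1), since the summands are the variables $a_iA_i$ and $b_iB_i$. Even when the $A_i$ and $B_i$ take consecutive values, the theorem covers only coefficients of equal absolute value. For five fair coins with coefficients $1,3,5,7,9$, the lower bound is $-1$, and the formula for intervals would give $19$. The true rank is $5$.

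The rank in question is that of the differential of polynomial multiplication. Without gaps, the singularities of this map were studied by Chaperon and López de Medrano (2009), and its local invertibility at coprime probability polynomials appears in Klich (2026). The closest work with gaps that we know is by Kohn, Montúfar, Shahverdi and Trager (2024), on linear convolutional networks. In our language they treat one sum whose coefficients are integers, each dividing the next. They find the generic rank and characterize the points where it drops. We compute the rank at every point, for arbitrary supports and for both testing problems.

In Section 2 we recall the statistic and express its rank as the dimension of a space of functions (Lemma 1).

In Section 3 we find the rank for arbitrary supports (Theorem 1), which contains both of the results of PD quoted above. We simplify it when the gaps are long (Corollary 1), and show that supports and common roots do not determine it in general (Proposition 1). For (1) with real coefficients we obtain a combinatorial formula (Theorem 2 and Corollary 2), and a necessary and sufficient condition for the goodness-of-fit rank to be maximal for all laws (Theorem 3). We then treat vector-valued summands (Theorem 4).

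Section 4 compares the resulting test with the one based on the lower bound, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2. CONVOLUTION STATISTIC

Let $X_1,\dots,X_N$ be independent, nonconstant variables in $\mathbb R^d$. The variable $X_i$ has finite support $S_i$ and probability mass vector $\mathbf x_i=(x_{iu})_{u\in S_i}$, with positive entries. Its generating function is

$$f_i(t)=\sum_{u\in S_i}x_{iu}t^u,\qquad t\in(0,\infty)^d .$$

We treat two problems together.

- For goodness of fit, $N=k$ and the null hypothesis is $\mathbf x_1*\dots*\mathbf x_k=\mathbf z$, with $\mathbf z$ given.
- For equality in distribution, $N=k+h$ and the null hypothesis is $\mathbf x_1*\dots*\mathbf x_k=\mathbf x_{k+1}*\dots*\mathbf x_N$.

The null hypothesis is assumed unless stated otherwise. Put $F=f_1\cdots f_k$ and $S=S_1+\dots+S_k$. In the second problem we also have $F=f_{k+1}\cdots f_N$.

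Let $\hat{\mathbf x}_i$ be the empirical law of $n_i$ observations of $X_i$. Set $m=\min_i n_i$ and suppose that $m/n_i\to c_i>0$. Let $\mathbf V_m$ be $\sqrt m$ times the difference between the two sides of the null hypothesis, with each $\mathbf x_i$ replaced by $\hat{\mathbf x}_i$. As in PD Proposition 2, the delta method gives

$$\mathbf V_m\Rightarrow\mathcal N(0,\Omega),\qquad \Omega=\sum_{i=1}^N c_i\,T_i\,\Sigma(\mathbf x_i)\,T_i' .$$

Here $\Sigma(\mathbf x)=\operatorname{diag}(\mathbf x)-\mathbf x\mathbf x'$. We identify a vector $\mathbf v$ with $\sum_u v_ut^u$, and $T_i:\mathbb R^{S_i}\to\mathbb R^S$ is multiplication by $F/f_i$. Apart from zero rows and columns, $\Omega$ is the matrix $\Psi$ of PD in the first problem and $\Psi+\Xi$ in the second.

Let $\hat\Omega_m$ be the plug-in estimator of $\Omega$, and let $\hat\Omega_m^r$ retain its $r$ largest eigenvalues. With $+$ denoting the Moore–Penrose inverse, the test statistic is

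$$Q_{m,r}=\mathbf V_m'(\hat\Omega_m^r)^+\mathbf V_m .$$

It converges in law to $\chi^2(r)$ when $r=\operatorname{rk}\Omega$ (Hadi and Wells, 1990).

PD study the kernel of $\Omega$. We study its image, divided by $F$. Define

$$W_i=\operatorname{span}\{t^u/f_i(t):u\in S_i\},\qquad D=\sum_{i=1}^N(|S_i|-1).$$

Each $W_i$ contains the constants. A *relation* is a tuple of functions $(R_1,\dots,R_N)$, each taken modulo constants, whose sum is constant.

**Lemma 1 (Rank from generating functions).** *We have*

$$\operatorname{rk}\Omega=\dim(W_1+\dots+W_N)-1=D-\dim\{\text{relations with }R_i\in W_i\text{ for all }i\}.$$

In particular $\operatorname{rk}\Omega\le D$. Translating $X_i$ does not change $W_i$. The dimensions are also unchanged if complex coefficients are allowed, and we allow them from now on.

## 3. DETERMINING THE COVARIANCE MATRIX RANK

We begin with integer-valued variables, translated so that $\min S_i=0$. This loses no generality. Finite supports in $\mathbb R^d$ generate a free abelian group of finite rank, and some homomorphism from this group to $\mathbb Z$ is injective on $S$. Applying it only relabels the rows and columns of $\Omega$.

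Put

$$r_i=\max S_i,\qquad L_i=\{0,\dots,r_i\}\setminus S_i,\qquad \ell=\sum_{i=1}^N|L_i|,\qquad \lambda=\deg\operatorname{lcm}(f_1,\dots,f_N).$$

Since $\gcd_i(F/f_i)=F/\operatorname{lcm}_i f_i$, PD Theorem 1 gives $\operatorname{rk}\Omega=\lambda$ when $\ell=0$. PD Corollary 2 says that $\operatorname{rk}\Omega\ge\lambda-\ell$.

For $\alpha\in\mathbb C\setminus\{0\}$ and $j\ge1$, let $I(\alpha,j)$ be the set of indices $i$ such that $(t-\alpha)^j$ divides $f_i$. For a missing value $l\in L_i$, define

$$\gamma_{il}(\alpha,j)=\sum_{u\in S_i,\ u<l}\binom{l-u+j-1}{j-1}x_{iu}\,\alpha^{u-l}.$$

For $j=1$ this is $\alpha^{-l}\,\mathbb E[\alpha^{X_i};X_i<l]$.

The *gap matrix* $\Gamma$ has a row for each pair $(i,l)$ with $l\in L_i$. It has a column for each triple $(\alpha,j,i')$ such that $i'\in I(\alpha,j)$ differs from $i_0=\min I(\alpha,j)$. The corresponding entry is

$$\big(\mathbb 1_{\{i=i'\}}-\mathbb 1_{\{i=i_0\}}\big)\,\gamma_{il}(\alpha,j).$$

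Thus $\Gamma$ has $\ell$ rows and $\sum_i r_i-\lambda$ columns, and it involves only roots shared by at least two summands. An empty matrix has rank zero.

**Theorem 1 (Rank for arbitrary supports).** *In both testing problems,*

$$\operatorname{rk}\Omega=\lambda-\ell+\operatorname{rk}\Gamma. \tag{2}$$

*Moreover,*

$$\max\big(\lambda-\ell,\ |S_1\cup\dots\cup S_N|-1\big)\le\operatorname{rk}\Omega\le\min(\lambda,D). \tag{3}$$

When the gaps are long, the correction can be evaluated by greatest common divisors. A *block* of $S_i$ is a maximal run of consecutive integers in $S_i$, and a *gap* is such a run in $L_i$. For each block $B$, form the polynomial $\sum_{u\in B}x_{iu}t^{u-\min B}$. Let $f_i^\flat$ be the greatest common divisor of these polynomials. Also let

$$e_i=\deg\gcd\big(f_i,\ \operatorname{lcm}_{j\ne i}f_j\big),$$

which counts the roots that $f_i$ shares with the other summands.

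**Corollary 1 (Rank for long gaps).** *We always have*

$$\operatorname{rk}\Omega\le D-\sum_{i=1}^N\deg f_i^\flat+\deg\operatorname{lcm}(f_1^\flat,\dots,f_N^\flat). \tag{4}$$

*Equality holds if, for each $i$, every gap of $S_i$ has at least $e_i$ elements.*

The hypothesis holds if there are no gaps, and it holds for any supports if all $e_i\le1$. The threshold is sharp. For goodness of fit with $f_1=f_2=(1+t^e)/2$ and $e\ge2$, the gaps have $e-1$ elements and the rank is $1$, while the right side of (4) is $2$.

With short gaps, the probabilities matter in a way that the common roots do not record.

**Proposition 1 (All values of the correction occur).** *Let $k=N=2$ and $e,\ell\ge1$. There are supports $S_1,S_2$ with $\ell$ missing values in total, and a polynomial $g$ of degree $e$, with the following property. Among laws with these supports and $\gcd(f_1,f_2)=g$, the rank of $\Omega$ takes every integer value from $\lambda-\ell$ to $\min(\lambda,D)$.*

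For linear models the roots do suffice. Suppose that

$$X_i=a_iA_i,\qquad a_i\in(0,\infty),\qquad A_i\text{ has support }\{0,\dots,q_i\},\quad q_i\ge1. \tag{5}$$

The coefficients need not be integers, or even commensurable. A negative coefficient is handled by replacing $(a_i,A_i)$ with $(-a_i,q_i-A_i)$, which translates $X_i$.

Let $\varphi_i$ be the generating polynomial of $A_i$. To each root $\beta$ of $\varphi_i$ attach the arithmetic progression

$$C(i,\beta)=\{w\in\mathbb C:e^{a_iw}=\beta\}.$$

**Theorem 2 (Rank for linear models).** *Under (5), in both testing problems,*

$$\operatorname{rk}\Omega=\sum_{j\ge1}\dim\operatorname{span}\big\{\mathbb 1_{C(i,\beta)}:\ 1\le i\le N,\ \beta\text{ a root of }\varphi_i\text{ of multiplicity at least }j\big\}. \tag{6}$$

*If the $a_i$ are integers, the $j$th term is the rank of the $0$–$1$ matrix with entries $\mathbb 1_{\{\alpha^{a_i}=\beta\}}$. Its rows are indexed by the distinct roots $\alpha$ of $F$, and its columns by the pairs $(i,\beta)$ occurring in that term.*

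When all $a_i=1$, any two progressions are equal or disjoint, and (6) reduces to $\lambda$. Two other cases are equally explicit.

**Corollary 2 (Binary variables and simple roots).** *Assume (5).*

*(a) If all $q_i=1$, then $\operatorname{rk}\Omega$ is the number of distinct laws among $X_1,\dots,X_N$.*

*(b) In the problem of equality in distribution, suppose that the $a_i$ are integers and that $F$ has simple roots. Form a graph on the pairs $(i,\beta)$, joining two pairs when their progressions meet. If it has $c$ connected components, then $\operatorname{rk}\Omega=\sum_{i=1}^Nq_i-c$.*

In applications the coefficients are known and the roots are not. The next result identifies exactly the goodness-of-fit designs in which no configuration of roots can lower the rank.

**Theorem 3 (Designs of maximal rank).** *Fix $a_i$ and $q_i$ in (5), with $N=k$. Then $\operatorname{rk}\Omega=\sum_iq_i$ for all laws of the $A_i$ with these supports if and only if the sets*

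$$J_i=\{ua_i:\ u\in\mathbb Z,\ 1\le u\le(q_i+1)/2\},\qquad i=1,\dots,k,$$

*are pairwise disjoint.*

For example, $A_1+4A_2$ has rank $10$ for any two six-sided dice with positive face probabilities, whatever roots they share. Under the condition of Theorem 3 no eigenvalues need to be discarded. Indeed $\operatorname{rk}\hat\Omega_m\le D=\operatorname{rk}\Omega$, so $\mathbf V_m'\hat\Omega_m^+\mathbf V_m=Q_{m,D}\Rightarrow\chi^2(D)$.

We turn to supports in $\mathbb Z^d$. Theorem 1 applies after relabelling, but relabelling hides their geometry. For a nonzero complex Laurent polynomial $f$, let $P(f)$ be its Newton polytope, the convex hull of its exponents. Define

$$\nu(f)=|P(f)\cap\mathbb Z^d|-1,\qquad E(f)=\operatorname{span}\{t^u/f:\ u\in P(f)\cap\mathbb Z^d\}.$$

Neither changes when $f$ is multiplied by a monomial or a nonzero scalar. Divisibility is understood up to such factors. Put

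$$L_i=(P(f_i)\cap\mathbb Z^d)\setminus S_i,\qquad \ell=\sum_i|L_i|,\qquad \lambda=\dim\sum_iE(f_i)-1.$$

Let $\Gamma$ send a relation with $R_i\in E(f_i)$ to the coefficients of $f_iR_i$ at the points of $L_i$, for all $i$. For $d=1$, the proof of Theorem 1 shows that these definitions agree with the earlier ones.

Common zeros must now be counted at infinity as well. Fix a smooth projective toric variety $Y\supset(\mathbb C^*)^d$ such that the support function of $P(F)$ is linear on each cone of its fan. One can take $Y=(\mathbb P^1)^d$ if $P(F)$ is a box, and $Y=\mathbb P^d$ if it is a dilate of the standard simplex. For a factor $f$ of $F$, let $H(f)$ be the closure in $Y$ of its zero divisor on $(\mathbb C^*)^d$, with multiplicities. A family of hypersurfaces *meets properly* if any $j$ distinct members have an intersection that is empty or of codimension $j$.

**Theorem 4 (Rank for vector-valued summands).** *Formula (2) holds for supports in $\mathbb Z^d$. In particular, $\operatorname{rk}\Omega=\lambda$ if each support contains all lattice points of its convex hull. The value of $\lambda$ is as follows.*

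*(a) Let $d\le2$ and $G=\operatorname{lcm}(f_1,\dots,f_N)$. The scheme-theoretic intersection $Z=\bigcap_iH(G/f_i)$ is finite, and*

$$\lambda=\nu(G)-\operatorname{length}Z. \tag{7}$$

*(b) Let $d$ be arbitrary. Suppose that $N=2$, or that the hypersurfaces of the irreducible polynomials dividing at least two of the $f_i$ meet properly. Then*

$$\lambda=\sum_{\emptyset\ne I\subseteq\{1,\dots,N\}}(-1)^{|I|+1}\,\nu\big(\gcd\nolimits_{i\in I}f_i\big). \tag{8}$$

For $d=1$ the scheme $Z$ is empty, and (7) is the formula of PD. For $d=2$ the new term is needed. Let $p_1,p_2,p_3$ be the generating functions of three distinct laws with support $\{(0,0),(1,0),(0,1)\}$, and take

$$f_1=p_2p_3,\qquad f_2=p_1p_3,\qquad f_3=p_1p_2 .$$

Then $\nu(G)=9$, and $Z$ is the intersection of three lines in $\mathbb P^2$. The goodness-of-fit rank is $8$ if the $p_i$ are linearly dependent, and $9$ otherwise. The pattern of common factors is the same in both cases.

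## 4. POWER COMPARISON

We compare the degrees of freedom supplied by the lower bound of PD with the exact rank. In the table, coins are uniform on $\{0,1\}$ and dice are uniform on $\{0,\dots,5\}$. In the last row, $A_1,B_2$ are uniform on $\{0,\dots,4\}$ and $A_2,B_1$ on $\{0,\dots,6\}$, so both sides are uniform on $\{0,\dots,34\}$.

| Model | Bound $\lambda-\ell$ | Exact rank | $D$ | $\lambda$ |
|---|---|---|---|---|
| $A_1+3A_2+5A_3+7A_4+9A_5$, coins | $-1$ | $5$ | $5$ | $19$ |
| $A_1+4A_2$, dice | $6$ | $10$ | $10$ | $21$ |
| $A_1+2A_2+3A_3$, dice | $8$ | $12$ | $15$ | $23$ |
| $A_1+5A_2\sim B_1+7B_2$ | $-14$ | $19$ | $20$ | $34$ |

The first two ranks follow from Theorem 3. For the others, write $\mu_n$ for the group of $n$th roots of unity.

In the third row, the columns in Theorem 2 are the indicators of the five points of $\mu_6\setminus\{1\}$, the five nontrivial cosets of $\mu_2$ in $\mu_{12}$, and the five nontrivial cosets of $\mu_3$ in $\mu_{18}$. Three of these cosets lie in $\mu_6\setminus\{1\}$. The other seven are disjoint from $\mu_6$ and from each other, so the rank is $12$.

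In the last row, every coset of $\mu_5$ in $\mu_{35}$ meets every coset of $\mu_7$. Each root coming from $A_1$ or $B_1$ lies in a nontrivial coset on the other side. The graph of Corollary 2(b) is therefore connected.

In the first and last rows the lower bound yields no test. Its cost in the other rows follows from the usual calculation of local power. Replace $\mathbf x_i$ by $\mathbf x_i+\boldsymbol\eta_i/\sqrt m$, where $\boldsymbol\eta_i\in\mathbb R^{S_i}$ has zero sum. The central limit theorem and the delta method give

$$\mathbf V_m\Rightarrow\mathcal N(\boldsymbol\delta,\Omega),\qquad \boldsymbol\delta=\sum_{i\le k}T_i\boldsymbol\eta_i-\sum_{i>k}T_i\boldsymbol\eta_i .$$

By the proof of Lemma 1, $\boldsymbol\delta$ ranges over $\operatorname{Im}\Omega$.

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Omega$, with orthonormal eigenvectors $\mathbf v_j$. If $\omega_r>\omega_{r+1}$, the truncated inverse is continuous at $\Omega$. Hence $Q_{m,r}$ converges in law to a noncentral $\chi^2(r)$ variable with noncentrality

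$$\sum_{j\le r}(\mathbf v_j'\boldsymbol\delta)^2/\omega_j .$$

For such an $r<\operatorname{rk}\Omega$, the limiting power equals the level on a space of alternatives $\boldsymbol\delta$ of dimension $\operatorname{rk}\Omega-r$. With the exact rank, it exceeds the level for every $\boldsymbol\delta\ne0$.

## 5. DISCUSSION

Theorem 1 determines the rank in the case of disconnected supports left open by PD. Theorems 2 and 3 make it explicit for linear models, and Theorem 4 extends the connection with common factors to vector-valued data.

As in PD, the rank generally depends on the unknown laws. Theorem 3 identifies designs in which it does not, and (3) gives a positive lower bound from the supports alone. For $d\ge3$ and $N\ge3$, we have no closed form like (7) when the shared factors meet improperly, although Theorem 1 still gives the rank. The power comparison is asymptotic, and we make no claim about small samples.

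We have not used the sub-independence test of PD Corollary 3, whose rank needs separate treatment. The two estimated laws compared there have the same total mass and the same mean. Its covariance matrix therefore has rank at most $|S|-2$, rather than the stated $|S|-1$.

## APPENDIX

**Proof of Lemma 1.** The image of a sum of positive semidefinite matrices is the sum of their images. For positive semidefinite $\Sigma$ we also have $\operatorname{Im}(T\Sigma T')=T\operatorname{Im}\Sigma$.

The quadratic form of $\Sigma(\mathbf x_i)$ is $\mathbf v\mapsto\operatorname{Var}(v_{X_i})$. Its kernel consists of the constant vectors on $S_i$, so its image consists of the vectors with zero sum. Hence

$$\operatorname{Im}\Omega=F\cdot(W_1^0+\dots+W_N^0),\qquad W_i^0=\{R\in W_i:R(1,\dots,1)=0\}.$$

The functions $t^u$ are linearly independent. Thus $W_i$ is the direct sum of the constants and $W_i^0$, and $\dim W_i^0=|S_i|-1$. This gives the first equality. The second is the rank–nullity theorem for the summation map on $\bigoplus_iW_i^0$. ∎

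**Proof of Theorem 1.** For a polynomial $f$ with $f(0)\ne0$, we have $E(f)=\{p/f:\deg p\le\deg f\}$. By partial fractions, this space has a basis consisting of $1$ and the functions

$$\varepsilon_{\alpha,j}=(1-t/\alpha)^{-j},\qquad j\ge1,\quad (t-\alpha)^j\mid f.$$

All the functions $\varepsilon_{\alpha,j}$ are linearly independent modulo constants.

Let $K$ be the space of relations with $R_i\in E(f_i)$. A tuple is a relation exactly when, for each $(\alpha,j)$, the coefficients of $\varepsilon_{\alpha,j}$ in its entries sum to zero. So $K$ has a basis indexed by the columns $(\alpha,j,i')$ of $\Gamma$. The basis element has $\varepsilon_{\alpha,j}$ in position $i'$, its negative in position $i_0$, and zero elsewhere. Counting these elements gives

$$\dim K=\sum_i\deg f_i-\deg\operatorname{lcm}(f_1,\dots,f_N). \tag{9}$$

A function $R\in E(f_i)$ lies in $W_i$ exactly when the coefficient of $t^l$ in $f_iR$ vanishes for all $l\in L_i$. Adding a constant to $R$ does not change these coefficients. Expanding $\varepsilon_{\alpha,j}$ at zero shows that the coefficient of $t^l$ in $f_i\varepsilon_{\alpha,j}$ is $\gamma_{il}(\alpha,j)$.

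The relations with $R_i\in W_i$ therefore form the kernel of $\Gamma$. Since $D=\sum_ir_i-\ell$, Lemma 1 gives

$$\operatorname{rk}\Omega=D-(\dim K-\operatorname{rk}\Gamma)=\lambda-\ell+\operatorname{rk}\Gamma .$$

The bounds involving $\lambda$ follow from $0\le\operatorname{rk}\Gamma\le\ell$, and the bound $D$ follows from Lemma 1. Finally, $t^u/f_i$ vanishes to order exactly $u$ at zero. Choosing one such function for each $u\in\bigcup_iS_i$ gives $|\bigcup_iS_i|$ independent elements of $\sum_iW_i$. ∎

**Proof of Corollary 1.** Let $\deg p\le\deg f_i^\flat$. Multiplying a block polynomial by $p/f_i^\flat$ gives a polynomial of no larger degree. Hence $f_ip/f_i^\flat$ is supported in $S_i$, and $E(f_i^\flat)\subseteq W_i$. The count (9) applies equally to the polynomials $f_i^\flat$. Together with Lemma 1, this proves (4).

For equality, take a relation with $R_i\in W_i$. We must show that $R_i\in E(f_i^\flat)$. Write $R_i=p/g$ in lowest terms. Since $R_i$ differs from $-\sum_{j\ne i}R_j$ by a constant, $g$ divides both $f_i$ and $\operatorname{lcm}_{j\ne i}f_j$. Thus $\deg p\le\deg g\le e_i$.

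The polynomial $U=f_iR_i$ is supported in $S_i$, and $pf_i=gU$. We use the degree comparison familiar from the uniqueness of Padé approximants. Let $\{a+1,\dots,a+n\}$ be a gap, so that $n\ge e_i$. Split $f_i=f^-+f^+$ and $U=U^-+U^+$ into the terms below and above it. Then

$$pf^--gU^-=gU^+-pf^+ .$$

The left side has degree at most $a+e_i$, and the right side is divisible by $t^{a+n+1}$. Both therefore vanish. Since $p$ and $g$ are coprime, $g$ divides $f^-$.

This holds at every gap, and $g$ also divides $f_i$. Taking successive differences and using $g(0)\ne0$, we see that $g$ divides every block polynomial. So $g\mid f_i^\flat$, as required. ∎

**Proof of Proposition 1.** Put $n=e+1$ and $f_2=g=(1+t+\dots+t^e)/n$. Let

$$S_1=\{0,\dots,2(\ell+1)n-1\}\setminus\{2n,4n,\dots,2\ell n\}.$$

Number its blocks $0,\dots,\ell$. Each block contains every residue modulo $n$.

Let $M$ be an $(\ell+1)\times n$ matrix with positive entries and column sums $1/n$. Define the law of $X_1$ by spreading the mass $M_{bc}$ evenly over the elements of block $b$ congruent to $c$. Then $X_1$ is uniform modulo $n$, so $g\mid f_1$.

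Let $\widehat M_b$ be the vector with entries $\sum_cM_{bc}\alpha^c$, for $\alpha\in\mu_n\setminus\{1\}$. The row of $\Gamma$ at the missing value $2bn$ is $-(\widehat M_0+\dots+\widehat M_{b-1})$. Since $\sum_{b=0}^{\ell}\widehat M_b=0$, the row space of $\Gamma$ is spanned by all the $\widehat M_b$.

The kernel of this Fourier map consists of the constant vectors, which lie in the row space of $M$. Hence $\operatorname{rk}\Gamma=\operatorname{rk}M-1$.

For $0\le j\le\min(\ell,e)$, add $1$ to the first $j$ diagonal entries of the all-ones matrix and rescale the columns. This gives an admissible $M$ of rank $j+1$. The result follows from (2) and $D=\lambda-\ell+e$. ∎

**Proof of Theorem 2.** Substitute $t=e^w$. The elements of $W_i$ become the meromorphic functions $\rho(e^{a_iw})$ with $\rho\in E(\varphi_i)$. For a root $\beta$ of $\varphi_i$, put

$$\psi_{i\beta}(w)=\frac{a_i\beta}{e^{a_iw}-\beta}.$$

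Its derivative $\psi_{i\beta}^{(j-1)}$ is a rational function of $e^{a_iw}$ that is finite at infinity and has a single pole, of order $j$, at $\beta$. So $W_i$ has a basis consisting of $1$ and these derivatives, with $j$ running from $1$ to the multiplicity of $\beta$.

As a function of $w$, $\psi_{i\beta}$ has a simple pole with residue $1$ at each point of $C(i,\beta)$, and no other poles. The principal part of $\psi_{i\beta}^{(j-1)}$ at any $w_0$ is therefore exactly

$$(-1)^{j-1}(j-1)!\;\mathbb 1_{C(i,\beta)}(w_0)\,(w-w_0)^{-j}.$$

It contains no other power of $w-w_0$.

Consider the linear map sending an element of $\sum_iW_i$ to the family of all its principal parts. By the last display, its image is a direct sum over $j$, whose dimension is the right side of (6). By Lemma 1, it remains to show that its kernel consists of the constants.

Suppose that $\sum_i\rho_i(e^{a_iw})$ has no poles. Group together indices whose coefficients have rational ratios. The sum over one group has the form $\sigma(e^{aw})$, where $a>0$ is commensurable with the coefficients of the group and $\sigma$ is rational and finite at $0$ and $\infty$.

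If $\sigma$ is nonconstant, it has a pole in $\mathbb C\setminus\{0\}$. The sum over the group then has poles along a whole progression of step $2\pi\mathrm i/a$. The poles of the other groups lie in finitely many progressions whose steps are irrational multiples of this one. Each of them meets the first progression at most once, so some pole is not cancelled. This contradiction shows that every $\sigma$ is constant, and proves (6).

For integer $a_i$, the set $C(i,\beta)$ is the preimage of $\{\alpha:\alpha^{a_i}=\beta\}$ under the exponential map. This gives the matrix form. ∎

**Proof of Corollary 2.** (a) Each $\varphi_i$ has a single root $\beta_i<0$, and the laws of the $X_i$ correspond bijectively to the pairs $(a_i,\beta_i)$. We show that distinct pairs give independent indicators, by the largest-modulus argument of Mirsky–Newman and Davenport–Rado for covering systems.

The progression of $(a,\beta)$ consists of the points

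$$\frac{\log|\beta|+(2n+1)\pi\mathrm i}{a},\qquad n\in\mathbb Z .$$

In a nontrivial linear combination, choose a pair with nonzero coefficient and largest $a$. Its point with $n=0$ has imaginary part $\pi/a$. That point lies in no progression with smaller $a$, and in no other progression with the same $a$. So the combination does not vanish there.

(b) Only $j=1$ contributes to (6), and there are $\sum_iq_i$ pairs $(i,\beta)$. Each root of $F$ belongs to exactly one pair with $i\le k$ and exactly one with $i>k$. A vector is therefore in the kernel of the $0$–$1$ matrix exactly when it takes opposite values at the two ends of every edge. The graph is bipartite, so each component contributes one dimension to the kernel. ∎

**Proof of Theorem 3.** Here $D=\sum_iq_i$. By Lemma 1, we must decide when some choice of laws admits a nonzero relation.

Suppose first that $\theta\in J_i\cap J_j$ with $i\ne j$. Write $\theta=ua_i$, and choose $\varphi_i(\tau)$ proportional to

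$$(1+\tau^u)(1+\tau+\dots+\tau^{q_i-u}).$$

All its coefficients are positive, because $q_i-u\ge u-1$. Choose $\varphi_j$ in the same way. The nonconstant function $1/(1+t^\theta)$ then lies in $W_i\cap W_j$, which gives a nonzero relation.

Conversely, suppose that $\sum_i\rho_i(t^{a_i})$ is constant, where the $\rho_i\in E(\varphi_i)$ are not all constant. For each nonconstant $\rho_i$, let $u_i$ be the order of the zero of $\rho_i-\rho_i(0)$ at $0$. Let $u_i'$ be the order of the zero of $\rho_i-\rho_i(\infty)$ at $\infty$. Let $\theta$ be the least of all the numbers $a_iu_i$ and $a_iu_i'$.

Either a term of order $t^\theta$ as $t\to0$, or a term of order $t^{-\theta}$ as $t\to\infty$, must cancel in the sum. So at least two indices $i$ satisfy $\theta=a_i\min(u_i,u_i')$. We show that $\theta\in J_i$ for each of them.

Put $u=\theta/a_i$, and consider the nonzero polynomials

$$p=\varphi_i\,(\rho_i-\rho_i(0)),\qquad \tilde p=\varphi_i\,(\rho_i-\rho_i(\infty)).$$

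The exponents of $p$ lie in $[u,q_i]$, and those of $\tilde p$ lie in $[0,q_i-u]$. Moreover,

$$p-\tilde p=(\rho_i(\infty)-\rho_i(0))\,\varphi_i .$$

If the constant on the right is zero, the two intervals meet, so $u\le q_i-u$. Otherwise they cover $\{0,\dots,q_i\}$, since no coefficient of $\varphi_i$ vanishes, and so $u\le q_i-u+1$. In both cases $u\le(q_i+1)/2$, that is, $\theta\in J_i$. ∎

**Proof of Theorem 4.** The relations with $R_i\in E(f_i)$ form a space of dimension $\sum_i\nu(f_i)-\lambda=D+\ell-\lambda$. Those with $R_i\in W_i$ form the kernel of $\Gamma$. So (2) follows from Lemma 1.

*Toric facts.* We use the following results from Cox, Little and Schenck (2011). A variety $Y$ as specified exists, by resolving the toric variety of $P(F)+[0,1]^d$ (Theorem 11.1.9). Let $Y_\tau$ be its boundary divisors and $n_\tau$ the primitive generators of the corresponding rays. If the support function of a lattice polytope $P$ is linear on each cone of the fan, then the divisor

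$$B_P=-\sum_\tau\min_{u\in P}\langle u,n_\tau\rangle\,Y_\tau$$

is basepoint free (Theorem 6.1.7). Its global sections are spanned by the monomials with exponents in $P$ (Proposition 4.3.3). Its higher cohomology vanishes, by Demazure's theorem (Theorem 9.2.3).

If $f\mid F$, then $P(F)=P(f)+P(F/f)$. Two convex functions whose sum is linear on a cone are both linear there, so these results apply to $P(f)$. Also $H(f)=\operatorname{div}(f)+B_{P(f)}$.

Regard $\mathcal L(f)=\mathcal O_Y(H(f))$ as a sheaf of rational functions. We obtain, for factors $f$ and $g$ of $F$,

$$H^0(\mathcal L(f))=E(f),\qquad H^q(\mathcal L(f))=0\ \ (q\ge1),\qquad \mathcal L(f)\cap\mathcal L(g)=\mathcal L(\gcd(f,g)). \tag{10}$$

The last identity follows by comparing pole orders. In particular $E(f)\cap E(g)=E(\gcd(f,g))$, which proves (b) for $N=2$.

*A vanishing statement.* Let $g_1,\dots,g_n$ divide $F$. Assume that $d\le2$, or that the hypersurfaces of all their irreducible factors meet properly. We claim that $\mathcal M=\sum_i\mathcal L(g_i)$ satisfies

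$$H^0(\mathcal M)=\sum_iE(g_i),\qquad H^q(\mathcal M)=0\quad(q\ge1). \tag{11}$$

We use induction on $n$, following the pattern of Taylor's (1966) resolution of a monomial ideal. The case $n=1$ is (10). For $n>1$, put

$$\mathcal M'=\sum_{i<n}\mathcal L(g_i),\qquad \mathcal N=\mathcal M'\cap\mathcal L(g_n),\qquad \mathcal N'=\sum_{i<n}\mathcal L(\gcd(g_i,g_n))\subseteq\mathcal N .$$

The induction hypothesis applies to $\mathcal M'$ and $\mathcal N'$.

At a point of codimension one, the local ring is a discrete valuation ring. Its fractional ideals are totally ordered, so intersection distributes over sum and $\mathcal N'=\mathcal N$ there. The coherent sheaf $\mathcal N/\mathcal N'$ is thus supported in codimension at least two. If $d\le2$, it has finite support and hence no higher cohomology.

Under proper intersection we have $\mathcal N=\mathcal N'$. To see this, let $y_1,\dots,y_j$ be local equations of the hypersurfaces through a closed point $x$. The local homomorphism

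$$\mathbb C[z_1,\dots,z_j]_{(z_1,\dots,z_j)}\to\mathcal O_{Y,x},\qquad z_i\mapsto y_i,$$

is a map of regular local rings with fibre dimension $d-j$. It is therefore flat, and so extension of ideals preserves finite intersections (Matsumura, 1986, Theorems 23.1 and 7.4). After clearing a common denominator, the equality $\mathcal N_x=\mathcal N_x'$ follows from the identity for monomial ideals

$$(m_1,\dots,m_{n-1})\cap(m_n)=\big(\operatorname{lcm}(m_1,m_n),\dots,\operatorname{lcm}(m_{n-1},m_n)\big).$$

In either case both $\mathcal N'$ and $\mathcal N/\mathcal N'$ have no higher cohomology, so $\mathcal N$ has none. The long exact sequence of

$$0\to\mathcal N\to\mathcal M'\oplus\mathcal L(g_n)\to\mathcal M\to0 \tag{12}$$

now proves (11).

*Part (a).* The polynomials $G/f_i$ have no common factor, so their divisors have no common component. Since $d\le2$, the scheme $Z$ is finite. Its ideal sheaf $\mathcal I_Z$ satisfies

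$$\sum_i\mathcal L(f_i)=\mathcal I_Z\,\mathcal L(G).$$

By (11) with $g_i=f_i$, taking global sections gives the exact sequence

$$0\to\sum_iE(f_i)\to E(G)\to H^0(\mathcal L(G)|_Z)\to0 .$$

The three dimensions are $\lambda+1$, $\nu(G)+1$ and $\operatorname{length}Z$. This proves (7).

*Part (b).* Put $g_i=\gcd(f_i,\operatorname{lcm}_{j\ne i}f_j)$. By hypothesis, the hypersurfaces of all the irreducible factors of the $g_i$ meet properly. The sequence (12) is then exact on global sections, with $\mathcal N=\mathcal N'$. Induction on the number of terms, together with $\sum_{I\ne\emptyset}(-1)^{|I|+1}=1$, gives

$$\dim\sum_iE(g_i)-1=\sum_{I\ne\emptyset}(-1)^{|I|+1}\,\nu\big(\gcd\nolimits_{i\in I}g_i\big). \tag{13}$$

In any relation with $R_i\in E(f_i)$, we have

$$R_i\in E(f_i)\cap E(\operatorname{lcm}_{j\ne i}f_j)=E(g_i).$$

The families $(E(f_i))$ and $(E(g_i))$ therefore have the same relations, and so

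$$\lambda=\dim\sum_iE(g_i)-1+\sum_i\big(\nu(f_i)-\nu(g_i)\big).$$

Finally, $\gcd_{i\in I}g_i=\gcd_{i\in I}f_i$ whenever $|I|\ge2$. Substituting (13) gives (8). ∎
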